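# Minimax Accuracy Extrapolation for Many-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recognition systems are often tested on $k$ classes and then deployed on $K\gg k$ classes. We determine how well the accuracy at deployment can be predicted when classes are sampled at random, with no parametric model for the scores. For Bayes classifiers on any feature space, consistent prediction is possible if and only if $K=o(k\log k)$. For arbitrary score-based classifiers, it is possible if and only if $K=o(k)$. For one-shot nearest-neighbor classifiers in $\mathbb R^d$, the threshold is $k\log(2+k/\kappa_d)$, where $\kappa_d$ is the strict kissing number. These statements follow from one finite-sample formula for the minimax error, which is sharp up to a polylogarithmic factor in the error itself. The three cases differ because of hubs, which are rare classes that capture the test points of many others. For arbitrary scores, we also show that a check on the observed data restores a valid upper confidence bound throughout the range $K=o(k\log k)$.

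## 1 Introduction

In face identification, speaker recognition and neural decoding, the classes available for evaluation are a small sample of those met in use. Each added class is another competitor for the correct label, so the accuracy measured in a pilot study overstates the accuracy at deployment.

Zheng, Achanta and Benjamini (2016, 2018) formulated the correction of this bias as the *performance extrapolation* problem. In their framework, classes are drawn independently from a population and each class is scored separately. They showed that the $K$-class accuracy is the $(K-1)$th moment of a single distribution, and that it has an unbiased estimator when $K\le k$. For $K>k$, existing methods fit a model. Kay et al. (2008) smooth the scores with a kernel, Zheng et al. (2018) use a basis expansion, and Slavutsky and Benjamini (2021) train a neural network. To our knowledge, it has remained open how far accuracy can be extrapolated without such modeling, and which properties of a classifier make extrapolation possible.

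The closest theory concerns unseen species (Good and Toulmin, 1956). From $k$ observations, the number of species in a sample of size $K$ can be predicted for $K$ up to order $k\log k$ (Orlitsky, Suresh and Wu, 2016; Valiant and Valiant, 2016). Polyanskiy and Wu (2019) found the optimal error exponent. Species prediction is the special case of our problem in which any two classes are either identical or perfectly distinguishable. Our approximation and prior constructions build on these works. Krichene and Rendle (2020) correct a related bias in recommender systems by reweighting ranks computed from sampled competitors.

General classifiers raise a further difficulty. All test points face the same $k$ classes, and confusion between classes need not be symmetric or transitive. One class can therefore change the outcome for a large part of the test set. Such classes are known as lambs in biometrics (Doddington et al., 1998) and as hubs in nearest-neighbor search (Radovanović, Nanopoulos and Ivanović, 2010). We show that they determine the statistical limits of extrapolation. The paper makes three contributions.

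**A bias-corrected estimator.** We give an explicit estimator that uses only the rank of the correct class for one test point per class. Its bias is controlled for every classifier, and its variance is controlled by a measure of hub size.

**Matching minimax bounds.** We characterize the minimax error for Bayes and approximately Bayes classifiers, for one-shot nearest-neighbor classifiers in every dimension, and for arbitrary scores. The lower bounds hold even with unlimited test data from the sampled classes.

**One-sided inference for arbitrary scores.** We construct an upper confidence bound on the $K$-class accuracy that is valid for every classifier in the framework. It is reported whenever the sample shows no large hub.

## 2 Methodology

An *environment* consists of a feature space $\mathcal X$, a class space $\mathcal Y$, a test distribution $P_y$ on $\mathcal X$ for each class $y$, and a measurable score $f(x,y)$. The description $y$ of a class includes any training data used to build its score. Classes $Y_1,Y_2,\ldots$ are i.i.d. from an unknown distribution $\pi$. Given the classes, the test points $X_i\sim P_{Y_i}$ are independent.

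The classifier returns the available class with the highest score. To break ties, each class carries an independent uniform mark. We write $y'\succ_x y$, and say that $y'$ outranks $y$ at $x$, if $y'$ has a higher score, or an equal score and a higher mark. Define $V(x,y)=\mathbb P(Y'\succ_x y)$ for $Y'\sim\pi$, and let $V_i=V(X_i,Y_i)$. The expected accuracy with $K$ classes is

$$
A_K=\mathbb E(1-V_1)^{K-1}. \tag{2.1}
$$

Our goal is to estimate $A_K$ from $k$ sampled classes, where $k,K\ge2$. Throughout, $t=K/k$ and $T=\max(t,2)$. Logarithms are natural, and $c,C$ denote positive absolute constants whose values may change.

### 2.1 Bias Correction with Rank Weights

Let

$$
R_i=\#\{j\le k:\ j\ne i,\ Y_j\succ_{X_i}Y_i\}.
$$

Given $(X_i,Y_i)$, the rank $R_i$ has distribution $\mathrm{Bin}(k-1,V_i)$. The observed accuracy is the frequency of $R_i=0$. Small positive ranks record how accuracy would recover if a few observed classes were held out. We use them to infer the effect of adding classes.

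Suppose $K>k$. For an integer $m\ge8$, set

$$
b=m^{-1/3},\qquad \beta=2mb=2b^{-2},\qquad \rho=\frac{t-b}{t+b}.
$$

Define the weights

$$
a(j)=(1-\rho)\sum_{l=0}^{m-1}\rho^{\,l}c_l(j),\qquad
c_l(j)=\sum_{i=0}^{\min(j,l)}\binom ji\binom li(-2b)^i(1-b)^{j-i},
\tag{2.2}
$$

and the estimator

$$
\widehat A_K=\frac1k\sum_{i=1}^k a(R_i). \tag{2.3}
$$

The weights come from a truncated Laguerre expansion of $e^{-t\lambda}$. Formally setting $b=1$ gives Good–Toulmin weights with the binomial smoothing of Orlitsky et al. (2016). Taking $b$ small yields the optimal exponent.

### 2.2 A Diagnostic for Hubs

For $\ell\ge1$, let

$$
N_j(\ell)=\#\{i\ne j:\ Y_j\succ_{X_i}Y_i,\ R_i\le\ell\}.
$$

This counts the near misses to which class $j$ contributes. We summarize these counts by

$$
D=\max_{j\le k}N_j(8\ell_0),\qquad \ell_0=\lceil\log^2k\rceil. \tag{2.4}
$$

> **Algorithm 1: Bias-Corrected Accuracy Extrapolation**
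>
> **Input:** Scores $f(X_i,Y_j)$ for $i,j\le k$, target size $K>k$, and an integer $m\ge8$.
>
> 1. Compute the ranks $R_1,\ldots,R_k$.
> 2. Compute the weights (2.2) and the estimate (2.3), and clip the estimate to $[0,1]$.
> 3. Compute the diagnostic (2.4).
>
> **Output:** The estimate $\widehat A_K$ and the diagnostic $D$.

## 3 Theoretical Properties

We first bound the size of hubs for two families of classifiers. We then bound the error of Algorithm 1 and show that it is nearly minimax. Finally, we turn to inference for arbitrary scores.

The first family consists of classifiers that order the classes approximately by likelihood.

**Assumption 3.1 (Approximately Bayes scores).** The $P_y$ have jointly measurable densities $p_y(x)$ with respect to a common measure. For some $\Lambda\ge1$, the inequality $f(x,y')\ge f(x,y)$ implies $p_y(x)\le\Lambda p_{y'}(x)$.

The Bayes classifier $f(x,y)=p_y(x)$ has $\Lambda=1$. A score within $\eta$ of the log-likelihood has $\Lambda=e^{2\eta}$. The feature space and $\pi$ are unrestricted.

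The second family is the usual rule for identification from a fixed embedding.

**Assumption 3.2 (One-shot nearest neighbor).** A class is a pair $Y=(P,Z)$, where $P$ is its test distribution on $\mathbb R^d$ and the template $Z$ is drawn from $P$. The score is $f(x,Y)=-\|x-Z\|_2$, and the marginal law of $Z$ has a Lebesgue density.

The *strict kissing number* $\kappa_d$ is the largest number of unit vectors in $\mathbb R^d$ with pairwise angles greater than $60^\circ$. Standard covering and volume arguments give $e^{d/8}\le\kappa_d\le3^d$. We study three models, indexed by the hub parameter

$$
h=\begin{cases}
\Lambda&\text{under Assumption 3.1},\\
\kappa_d&\text{under Assumption 3.2},\\
\infty&\text{for arbitrary scores}.
\end{cases}
$$

Write $(N)_r=N(N-1)\cdots(N-r+1)$.

**Lemma 1 (Size of hubs).** *In each model, for all integers $\ell,r\ge1$,*

$$
\mathbb E\,(N_1(\ell))_r\le(\ell+r-1)^r\min(h,k)^{r-1}.
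$$

*In particular, $\mathbb EN_1(\ell)^2\le5\ell^2\min(h,k)$.*

A simple example shows why such a bound is needed. Take any problem and add, with probability mass $\alpha/k$, a class that outranks every other class at every point. The law of the pilot data changes by at most $\alpha$ in total variation. The $K$-class accuracy of the new problem is at most

$$
e^{-\alpha(K-1)/k}+\alpha/k. \tag{3.1}
$$

Thus a class that is usually absent from the pilot study can dominate at deployment.

Hubs affect our estimator through the weighted count

$$
G=\sum_{i\ne1}\mathbf 1\{Y_1\succ_{X_i}Y_i\}\,e^{-(R_i-1)/\beta}.
$$

**Proposition 3.1.** *Let $K>k$ and $H\ge1$. If $(\mathbb EG^2)^{1/2}\le10\beta\sqrt H$, then for an absolute constant $C_0$,*

$$
\{\mathbb E(\widehat A_K-A_K)^2\}^{1/2}\le
\varepsilon(\beta,H):=e^{-\beta/t}+C_0\beta^4e^{\beta(1/2-1/T)}\sqrt{H/k}.
$$

*In each of the three models, the condition holds with $H=\min(h,k)$.*

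The first term is an approximation error and does not depend on the classifier. The second behaves like a sampling error based on $k/H$ independent observations.

To assess optimality, define the minimax error of a model by

$$
\mathcal E(k,K)=\sup_{\text{environment}}\ \inf_{\widehat A}\ \sup_\pi\ \mathbb E|\widehat A-A_K|,
$$

where both suprema respect the model. The estimator may use the environment, the classes $Y_1,\ldots,Y_k$, and auxiliary randomness. In particular, it can draw unlimited test data from every sampled class.

**Theorem 3.1.** *In each of the three models, let*

$$
n=\frac{k}{\min(h,k,K)},\qquad s=\min\Big(\frac12,\frac kK\Big)\log n .
$$

*For all $k,K\ge2$,*

$$
c\,(1+s)^{-3}e^{-s}\ \le\ \mathcal E(k,K)\ \le\ C\,(1+s)^4e^{-s}.
$$

*If $K\le k$, then $cn^{-1/2}\le\mathcal E(k,K)\le Cn^{-1/2}$. If $K>k$, Algorithm 1 attains the upper bound with $m$ depending only on $n$. Along any sequence of triples $(k,K,h)$,*

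$$
\mathcal E(k,K)\to0\quad\Longleftrightarrow\quad K=o\{k\log(2+k/h)\}.
$$

The constants do not depend on $d$ or $\Lambda$. Table 1 lists the main cases.

| Classifier | Consistent if and only if | Error at $K=tk$, fixed $t\ge2$ |
|---|---|---|
| Bayes, any feature space | $K=o(k\log k)$ | $k^{-1/t}$ |
| Nearest neighbor, $\kappa_d\le k$ | $K=o\{k\log(2+k/\kappa_d)\}$ | $(\kappa_d/k)^{1/t}$ |
| Nearest neighbor, $d\ge8\log k$ | $K=o(k)$ | constant |
| Arbitrary scores | $K=o(k)$ | constant |

*Table 1: Consequences of Theorem 3.1. Errors are given up to logarithmic factors.*

The theorem has two notable consequences.

(i) Extrapolating the accuracy of an arbitrary Bayes classifier has the same threshold and exponent as species prediction, however the classes overlap.

(ii) For nearest-neighbor classifiers, the range of extrapolation collapses at dimension of order $\log k$. Above that dimension, even $A_k$ cannot be estimated consistently from $k$ classes, uniformly over the model.

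The second conclusion applies at the dimensions of common learned embeddings. However, the hub in (3.1) lowers accuracy, so an estimate that misses it errs on the high side. The next result turns this asymmetry into a guarantee.

**Theorem 3.2.** *There is an absolute constant $k_0$ with the following property. Let $K>k\ge k_0$, and fix $H\ge\ell_0$, $\alpha\in(0,1)$, and $m\ge8$ such that $\beta\le\log k$. For every environment and every $\pi$,*

$$
\mathbb P\Big\{D\le H\ \text{ and }\ A_K>\widehat A_K+\frac{\varepsilon(\beta,H)}{\sqrt\alpha}+\frac{4\ell_0}{k}\Big\}\le\alpha+\frac1k .
$$

*Moreover, under Assumption 3.1 or 3.2, $\mathbb P(D>H)\le1/k$ whenever $H\ge28h\ell_0$.*

One therefore reports the displayed upper bound when $D\le H$, and the trivial bound $1$ otherwise. With $H=\sqrt k$ and $\beta\sim(\log k)/4$, the margin tends to zero for every $K=o(k\log k)$.

No comparable lower confidence bound exists. By the example above, a lower bound with coverage $1-\alpha$ for all problems is at most (3.1) with probability at least $1-2\alpha$, whatever the true accuracy.

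## 4 Discussion

The difficulty of accuracy extrapolation is governed by the effective number of classes $k/h$. Its logarithm sets the factor by which one can extrapolate. In the worst case, additional test points and raw scores improve on the ranks by at most a polylogarithmic factor in the error.

The analysis has three limitations. (i) For $K>k$, the bounds differ by a factor of order $(1+s)^7$. (ii) The framework requires independent classes and separately constructed scores, so it does not cover retraining a shared representation as classes are added. (iii) The lower bounds are worst-case, and smoothness assumptions on the scores may allow longer extrapolation. It would be useful to know the optimal range under such assumptions.

## Appendix A: Proofs of Main Results

We repeatedly use two elementary inequalities. For $x\in[0,1]$, integers $N\ge1$, and $u,v>0$,

$$
0\le e^{-Nx}-(1-x)^N\le\frac1N,\qquad |e^{-u}-e^{-v}|\le e^{-1}|\log(u/v)|. \tag{A.1}
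$$

### A.1 Proof of Lemma 1

Write $N=N_1(\ell)$. Since $\sum_jN_j(\ell)=\sum_iR_i\mathbf 1\{R_i\le\ell\}\le k\ell$, exchangeability gives

$$
\mathbb EN\le\ell. \tag{A.2}
$$

Because $N\le k$, it follows that $\mathbb E(N)_r\le k^{r-1}\ell$ in every model.

*Approximately Bayes scores.* Condition on the classes and their marks. Let $R_i(x)$ be the number of classes outranking class $i$ at $x$. These numbers are distinct for distinct $i$. The variable $N$ is now a sum of independent indicators, with mean

$$
\mu=\sum_{i\ne1}\int p_{Y_i}(x)\mathbf 1\{Y_1\succ_xY_i,\ R_i(x)\le\ell\}
\le\Lambda\int p_{Y_1}(x)\,\#\{i:1\le R_i(x)\le\ell\}\le\Lambda\ell .
$$

Hence $\mathbb E(N)_r\le\mathbb E\mu^r\le(\Lambda\ell)^{r-1}\ell$ by (A.2).

*Nearest neighbor.* We may assume $r\le k-1$. Put $\ell'=\ell+r-1$. By exchangeability,

$$
\mathbb E(N)_r=(k-1)_r\,\mathbb P\{Y_1\succ_{X_i}Y_i\text{ and }R_i\le\ell\text{ for }i=2,\ldots,r+1\}.
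$$

The points $Z_1,X_2,\ldots,X_{r+1},Z_{r+2},\ldots,Z_k$ are i.i.d. with a density. On the displayed event, for each $i=2,\ldots,r+1$, at most $\ell-1$ of the templates $Z_{r+2},\ldots,Z_k$ are closer to $X_i$ than $Z_1$ is. Thus $Z_1$ is among the $\ell'$ nearest neighbors of each such $X_i$ in this sample. If $J$ is the in-degree of $Z_1$ in the directed $\ell'$-nearest-neighbor graph, then $\mathbb E(N)_r\le\mathbb E(J)_r$. Exchangeability also gives $\mathbb EJ\le\ell'$.

The classical cone argument (Stone, 1977; Miller et al., 1997) shows that $J\le\ell'\kappa_d$ almost surely. We recall it. Place $Z_1$ at the origin. Among its remaining in-neighbors, select the farthest point $x$, and delete it together with all in-neighbors $x'$ at angle at most $60^\circ$ from it. Each such $x'\neq x$ satisfies

$$
\|x-x'\|^2\le\|x\|^2+\|x'\|^2-\|x\|\|x'\|<\|x\|^2,
$$

so at most $\ell'$ points are deleted in this step. The selected points have pairwise angles above $60^\circ$, so there are at most $\kappa_d$ steps.

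Therefore $\mathbb E(J)_r\le(\ell'\kappa_d)^{r-1}\ell'$. The second-moment bound follows by adding the cases $r=1$ and $r=2$. ∎

### A.2 Proof of Proposition 3.1

Clipping cannot increase the error, so we analyze (2.3).

*Step 1: Poisson approximation error.* Let $J\sim\mathrm{Poi}(\lambda)$. Since $\mathbb E\{\binom Ji(1-b)^{J-i}\}=e^{-b\lambda}\lambda^i/i!$, we have

$$
\mathbb Ec_l(J)=e^{-b\lambda}L_l(2b\lambda),
$$

where $L_l$ is the Laguerre polynomial. We use two standard facts (Szegő, 1975), valid for $x\ge0$ and $|\rho|<1$:

$$
|e^{-x/2}L_l(x)|\le1,\qquad (1-\rho)\sum_{l\ge0}\rho^lL_l(x)=e^{-x\rho/(1-\rho)}.
$$

Because $b(1+\rho)/(1-\rho)=t$, they give

$$
|\mathbb Ea(J)-e^{-t\lambda}|\le\rho^m\le e^{-2mb/t}=e^{-\beta/t}. \tag{A.3}
$$

*Step 2: Size of the weights.* Let $\zeta(z)=1-b-2bz/(1-z)$. Expanding $\zeta(z)^j$ shows that

$$
\sum_{l\ge0}c_l(j)z^l=\frac{\zeta(z)^j}{1-z},\qquad |z|<1.
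$$

On the circle $|z|=z_0:=\{(1-b)/(1+b)\}^{1/2}$, direct calculation gives $|1-b-(1+b)z|^2=(1-b^2)|1-z|^2$. Hence $|\zeta(z)|=\sqrt{1-b^2}\le1-1/\beta$ on this circle.

By Cauchy's formula, $a(j)=\int\zeta(z)^j\,\omega(dz)$ for a complex measure $\omega$ on the circle that does not depend on $j$. Its total variation is at most

$$
\frac{1-\rho}{1-z_0}\sum_{l<m}(\rho/z_0)^l .
$$

Since $b\le1/2$, we have $1-\rho\le2b$, $1-z_0\ge2b/3$, and $\rho/z_0\le\exp\{b(1-2/T)+b^3\}$. Using $mb^3=1$ and $m=(\beta/2)^{3/2}$, we obtain

$$
\|\omega\|\le B:=3\beta^{3/2}e^{\beta(1/2-1/T)},\qquad |a(j)|\le Be^{-j/\beta}. \tag{A.4}
$$

*Step 3: Bias.* Condition on $V_1=V$, and put $N=k-1$ and $x=V(\zeta-1)$. On the circle, both $|1+x|$ and $|e^x|$ are at most $e^{-V/\beta}$. Since $\operatorname{Re}x\le0$, we also have $|e^x-1-x|\le|x|^2/2\le2V^2$. Therefore

$$
|(1+x)^N-e^{Nx}|\le2NV^2e^{-(N-1)V/\beta}\le3\beta^2/k.
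$$

The two terms on the left are the generating functions of $\mathrm{Bin}(N,V)$ and $\mathrm{Poi}(NV)$ at $\zeta$. Integrating against $\omega$, the expectations of $a$ under these laws differ by at most $3B\beta^2/k$. By (A.1), $|e^{-tNV}-(1-V)^{K-1}|\le4/k$. Together with (A.3), this gives

$$
|\mathbb E\widehat A_K-A_K|\le e^{-\beta/t}+(3B\beta^2+4)/k. \tag{A.5}
$$

*Step 4: Variance.* We use the Efron–Stein (1981) inequality, which Zheng (2017) applied to the Bayes accuracy of a random set of classes. Let $U=\sum_ia(R_i)$, and let $U_j$ be the same sum recomputed after deleting $(X_j,Y_j)$. Then $\operatorname{Var}U\le\sum_j\mathbb E(U-U_j)^2$.

Deleting class 1 removes one summand and lowers $R_i$ by one exactly when $Y_1\succ_{X_i}Y_i$. By (A.4), $|U-U_1|\le B(1+2G)$. Hence

$$
(\operatorname{Var}\widehat A_K)^{1/2}\le B\{1+2(\mathbb EG^2)^{1/2}\}/\sqrt k .
$$

Combining this with (A.5) proves the error bound. Finally,

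$$
G=(1-e^{-1/\beta})\sum_{\ell\ge1}e^{-(\ell-1)/\beta}N_1(\ell). \tag{A.6}
$$

Minkowski's inequality and Lemma 1 give

$$
(\mathbb EG^2)^{1/2}\le\frac{\sqrt{5\min(h,k)}}{1-e^{-1/\beta}}\le5\beta\sqrt{\min(h,k)},
$$

which proves the last assertion. ∎

The error bound uses only (2.1) and the fact that the marked pairs $(X_i,Y_i)$ are i.i.d. It does not need the marks to be uniform or independent of the classes. We use this in Section A.5.

### A.3 Proof of Theorem 3.1: Upper Bound and Threshold

Suppose first that $K\le k$. Form $\lfloor k/K\rfloor$ disjoint groups of $K$ classes. The observed accuracy in each group is unbiased for $A_K$. Apply Step 4 above within a group, with weights $\mathbf 1\{j=0\}$. Then $|U-U_1|\le1+N_1(1)$, so Lemma 1 bounds the variance of the group accuracy by $11\min(h,K)/K$. The average over the groups has variance at most $22/n$.

Now let $K>k$. If $n$ is below an absolute constant, then $s$ is bounded and the claim is trivial. Otherwise, choose the largest $m$ with $\beta\le\log n-8\log\log n$. Then $m\ge8$ and $\beta^4e^{\beta/2}\le\sqrt n$. Consecutive values of $\beta$ differ by less than one, so Proposition 3.1 gives

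$$
\mathcal E(k,K)\le(1+C_0)e^{-\beta/T}\le Ce^{-s}(\log n)^{8/T}.
$$

Since $\log n=sT$ and $T\ge2$, the last factor is at most $e^{8/e}(1+s)^4$.

Given the lower bound proved below, $\mathcal E\to0$ if and only if $s\to\infty$. This is equivalent to $n\to\infty$ and $t=o(\log n)$, where $n=\max(k/h,1,1/t)$.

Suppose these two conditions hold. Along any subsequence with $n=1/t$ we have $t\to0$, and along any subsequence with $n=k/h$ we have $t=o\{\log(k/h)\}$. Thus $t=o\{\log(2+k/h)\}$.

Conversely, suppose $t=o\{\log(2+k/h)\}$. If $n$ were bounded along a subsequence, then $k/h$ would be bounded there, so $t\to0$ and $n\to\infty$, a contradiction. Hence $n\to\infty$, and $t=o(\log n)$ follows from $k/h\le n$. ∎

### A.4 Proof of Theorem 3.1: Lower Bound

The model of arbitrary scores contains the approximately Bayes model with $\Lambda=k$, which has the same value of $n$. It therefore suffices to treat Assumptions 3.1 and 3.2. Write $\mathcal E=\mathcal E(k,K)$ and $h_*=\min(h,k,K)$. Set

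$$
\tau=\begin{cases}\lfloor h_*\rfloor&\text{if }h_*\ge1000,\\1&\text{otherwise,}\end{cases}
\qquad M=\lceil K/\tau\rceil .
$$

Then $h_*/1000\le\tau\le h_*$ and $K\le M\tau\le2K$.

**Step 1: A family of problems.** We build $M$ separate blocks. Each block contains one hub type and $\tau$ ordinary types of classes. The hub type in block $g$ has probability $p_g$, where $q=\sum_gp_g\le1/10$. Each ordinary type has probability $w=(1-q)/(M\tau)$, so that $0.45\le Kw\le1$.

We show that, in both models,

$$
A_K=\frac1K\sum_{g=1}^M\Phi(p_g,w), \tag{A.7}
$$

where

$$
\Phi(p,w)=\Phi_0(w)-(1-p)^K+\gamma\tau\big[\{1-p-(1-\gamma)w\}^K-(1-p-w)^K\big],
$$

with $\gamma\in\{1,1/2\}$ and $|\Phi_0'|\le\tau K$. Here $\Phi$ is the expected number of correctly classified test points in a block when $K$ classes are drawn.

*Approximately Bayes scores.* Take $\mathcal X=\{1,\ldots,M\}\times\{1,\ldots,\tau\}$. The ordinary type $(g,i)$ is a point mass at $(g,i)$, and has score $1$ there. The hub type $g$ is uniform on its block, and has score $2$ throughout the block. All other scores are zero. Assumption 3.1 holds because $\tau\le\Lambda$.

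If a hub is present, exactly one test point in its block is classified correctly. Otherwise, one is classified correctly for each ordinary type present. This gives (A.7) with $\gamma=1$ and $\Phi_0=1$.

*Nearest neighbor.* Since $\tau\le\kappa_d$, there are unit vectors $e_1,\ldots,e_\tau$ and $\eta\in(0,1/4)$ with $\|e_i-e_j\|>1+2\eta$ for $i\ne j$. Choose centers $o_1,\ldots,o_M$ at mutual distance at least $10$.

The hub type $g$ is uniform on the ball of radius $\eta/10$ around $o_g$. The ordinary type $(g,i)$ is an equal mixture of the uniform laws on two balls of that radius. One is centered at the inner site $o_g+e_i$ and the other at the outer site $o_g+(2+\eta)e_i$. Each class draws its template from the distribution of its type, so Assumption 3.2 holds.

An inner site is at distance $1$ from its center and $1+\eta$ from its outer site. All other distances between distinct sites or centers exceed $1+2\eta$. The radii of the balls change distances by at most $\eta/5$.

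It follows that a hub's test point is always assigned to its own type. A test point of an ordinary type with $J\ge1$ classes present is assigned to another type exactly when three events occur together: the block's hub is present, the test point is inner, and all $J$ templates are outer. Given the types, this has probability $2^{-J-1}\mathbf 1\{\text{hub present}\}$.

Classes of one type are exchangeable. Hence, for a type that is present, the expected number of correct test points equals the probability that a test point of that type is assigned to that type. Multinomial generating functions give

$$
\mathbb E(2^{-J};J\ge1)=(1-w/2)^K-(1-w)^K,
$$

$$
\mathbb E(2^{-J};J\ge1,\text{ no hub})=(1-p-w/2)^K-(1-p-w)^K.
$$

Summing over types proves (A.7) with $\gamma=1/2$ and

$$
\Phi_0(w)=1+\tau-\frac\tau2(1-w)^K-\frac\tau2(1-w/2)^K .
$$

**Step 2: The parametric bound.** We show that

$$
\mathcal E\ge cn^{-1/2}. \tag{A.8}
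$$

By Le Cam's two-point method, it suffices to find two class distributions whose accuracies differ by $cn^{-1/2}$ and whose $k$-fold products have Kullback–Leibler divergence at most $1/4$. For two mixtures of the same pair of distributions, with weights $q_1$ and $q_0$, this divergence is at most $k(q_1-q_0)^2/\{q_0(1-q_0)\}$.

If $h_*<1000$, we use a simpler family. Take one type of mass $1-q$ and $2K$ types of mass $q/(2K)$ each, all perfectly separated. Point masses realize this under Assumption 3.1, and small distant balls realize it under Assumption 3.2. Then $KA_K$ is the expected number of distinct types drawn. For $q\le1/2$,

$$
\frac{dA_K}{dq}=\Big(1-\frac q{2K}\Big)^{K-1}-q^{K-1}\ge\frac14 .
$$

The choices $q_0=1/4$ and $q_1=q_0+1/(8\sqrt k)$ prove (A.8).

If $h_*\ge1000$, use Step 1 with $p_g=p=q/M$ and $q\le1/\tau$. Then $p+w\le2/K$, and the mean value theorem gives

$$
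\{1-p-(1-\gamma)w\}^{K-1}-(1-p-w)^{K-1}\ge\frac{(K-1)w}{2}\Big(1-\frac2K\Big)^{K-2}\ge0.03 .
$$

Since $|\partial_w\Phi|\le2\tau K$,

$$
\frac{dA_K}{dq}=\frac{\partial_p\Phi}{K}-\frac{\partial_w\Phi}{K\tau}\le3-0.015\tau\le-\frac{\tau}{100}.
$$

Take $q_0=1/(2\tau)$ and $q_1=q_0(1+\frac12\sqrt{\tau/k})$. The divergence is at most $1/4$, and the accuracies differ by at least $\sqrt{\tau/k}/400$. This proves (A.8).

When $t\le2$, we have $e^{-s}=n^{-1/2}$ and the proof is complete. From now on, assume $t>2$.

**Step 3: Reduction to an exponential functional.** Let $S(p)=M^{-1}\sum_ge^{-Kp_g}$. By (A.1) and (A.7),

$$
|A_K-u(q)-v(q)S(p)|\le6/K,
$$

where

$$
u(q)=\frac MK\Phi_0(w),\qquad v(q)=\frac MK\Big[\gamma\tau\{e^{-(1-\gamma)Kw}-e^{-Kw}\}-1\Big].
$$

Both functions are $1$-Lipschitz on $[0,1/10]$. If $\tau=1$, then $v\le-1/e$. If $\tau\ge1000$, then $v\ge0.08-1/\tau$. In either case, $|v|\ge1/20$.

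Let $\widehat q$ be the observed fraction of hubs, truncated at $1/10$, so that $\mathbb E|\widehat q-q|\le k^{-1/2}$. Take an estimator $\widehat A$ with worst-case error at most $2\mathcal E$ in this environment, and set $\widehat S=\{\widehat A-u(\widehat q)\}/v(\widehat q)$. For every admissible $p$,

$$
\mathbb E|\widehat S-S(p)|\le20(2\mathcal E+6/K+2k^{-1/2})\le C\mathcal E, \tag{A.9}
$$

where the last inequality uses (A.8).

**Step 4: Two priors.** The exponential factor and the geometric reference distribution in the next proof follow Polyanskiy and Wu (2019). We add a rational factor so that the loss is polynomial in $\beta/t$ rather than in $\beta$. This is needed to identify the threshold. In the rest of this subsection, $\beta$ is a free real parameter.

**Lemma 2.** *For $t,\beta\ge2$, there are distributions $\nu_+$ and $\nu_-$ on $[0,\infty)$, each with mean at most $1/(200t)$, such that*

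$$
\delta:=\int e^{-t\theta}(\nu_+-\nu_-)(d\theta)\ge c(1+\beta/t)^{-2}e^{-\beta/t}.
$$

*Their Poisson mixtures $Q_\pm=\int\mathrm{Poi}(\theta)\,\nu_\pm(d\theta)$ satisfy $\chi^2(Q_+\|Q_-)\le t\beta^2e^{-\beta}$.*

*Proof.* Put $\sigma=\beta/t$ and $\xi=1/\beta$. On the half-plane $\operatorname{Re}z>0$, define

$$
F(z)=\frac{z^4}{(1+z)^5}\,e^{-\sigma/z}.
$$

There $|e^{-\sigma/z}|\le1$ and $\max(1,|z|)\le|1+z|$. The factor $z^4$ cancels the poles produced by two differentiations of $e^{-\sigma/z}$, so

$$
|F(z)|+|F''(z)|\le C(1+\sigma)^2/|1+z|.
$$

By the Paley–Wiener theorem, an analytic function with uniformly bounded $L^2$ norms on vertical lines of this half-plane is the Laplace transform of a function in $L^2(0,\infty)$, with the norm given by Plancherel's identity. Thus $F$ is the transform of a real function $\varphi$, and $F''$ is the transform of $x^2\varphi(x)$. Both functions have $L^2$ norm at most $C(1+\sigma)^2$. By the Cauchy–Schwarz inequality,

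$$
\int_0^\infty(1+x)|\varphi(x)|\,dx\le W:=C(1+\sigma)^2,
$$

where we take $C\ge1$. Define the signed measure

$$
\Delta(d\theta)=t\varphi(t\theta)e^{-\xi\theta}\,d\theta-F(\xi/t)\,\delta_0(d\theta),
$$

where $\delta_0$ is the point mass at zero. It has total mass zero. Its positive and negative parts $\Delta_\pm$ have equal mass, at most $W$, and first moments at most $W/t$.

Let $\nu_{\exp}$ be the exponential law with mean $\beta$, and set

$$
\nu_\pm=\frac{\Delta_\pm}{400W}+\frac{\nu_{\exp}}{400t\beta}+c_*\delta_0,
$$

where the common constant $c_*\ge0$ makes both probability measures. Their means are at most $1/(200t)$. Since $\xi/t\le1/4$,

$$
\int e^{-t\theta}\Delta(d\theta)=F(1+\xi/t)-F(\xi/t)\ge\Big(\frac1{32}-\frac1{256}\Big)e^{-\sigma}.
$$

This proves the bound on $\delta$.

Next, let $\psi_j=\int e^{-\theta}\theta^j/j!\ \Delta(d\theta)$. For $|z|<1+\xi$,

$$
\sum_{j\ge0}\psi_jz^j=F\Big(\frac{1+\xi-z}{t}\Big)-F\Big(\frac\xi t\Big).
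$$

On this disc, $\operatorname{Re}\{1/(1+\xi-z)\}\ge1/\{2(1+\xi)\}$. The first term therefore has modulus at most $e^{(1-\beta)/2}$. So does the second, which is the value of the first at $z=1$. Parseval's identity gives

$$
\sum_j\psi_j^2(1+\xi)^{2j}\le4e^{1-\beta}.
$$

Finally, $Q_+(j)-Q_-(j)=\psi_j/(400W)$, while the exponential component gives $Q_-(j)\ge(1+\xi)^{-j-1}/(400t\beta^2)$. Hence

$$
\chi^2(Q_+\|Q_-)\le\frac{t\beta^2}{400}\sum_j\psi_j^2(1+\xi)^{j+1}\le t\beta^2e^{-\beta}.
$$

This proves the lemma. ∎

**Step 5: Testing between the priors.** Let $L=\log(16000\,t^2n)$ and $\beta=L+2\log(2L)$. Then $\beta\le2L$, so $\beta^2e^{-\beta}\le e^{-L}$. Because $M\le2000\,tn$, Lemma 2 gives $M\chi^2(Q_+\|Q_-)\le1/8$. By Pinsker's inequality,

$$
\mathrm{TV}(Q_+^{\otimes M},Q_-^{\otimes M})\le1/4 .
$$

Under hypothesis $\pm$, draw $\theta_1,\ldots,\theta_M$ independently from $\nu_\pm$, and let $q=\sum_g\theta_g/k$. Use the problem of Step 1 with $p=\theta/k$ if $q\le1/10$, and with $p=0$ otherwise. Since $M\le K$, we have $\mathbb Eq\le1/200$ and $\mathbb P(q>1/10)\le1/20$.

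The vector of hub counts is sufficient for $p$, and its total is $\mathrm{Bin}(k,q)$ when $q\le1/10$. Replacing this total by $\mathrm{Poi}(kq)$ costs at most $q$ in total variation (Barbour and Hall, 1984). After the replacement, the counts are independent $\mathrm{Poi}(\theta_g)$ variables given $\theta$. The two laws of the data are therefore at distance at most

$$
\frac14+2\Big(\frac1{200}+\frac1{20}\Big)=0.36 .
$$

Consider the test that chooses whichever of $m_\pm=\int e^{-t\theta}\nu_\pm(d\theta)$ is closer to $\widehat S$. The average $M^{-1}\sum_ge^{-t\theta_g}$ has mean $m_\pm$ and standard deviation at most $M^{-1/2}$, and it equals $S(p)$ when $q\le1/10$. By (A.9) and Markov's inequality, each error probability is at most

$$
\frac1{20}+\frac{2(C\mathcal E+M^{-1/2})}{\delta}.
$$

The two error probabilities sum to at least $0.64$. Since $M\ge n$, (A.8) gives $M^{-1/2}\le C\mathcal E$. It follows that $\mathcal E\ge c\delta$.

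It remains to evaluate $\delta$. We have $\log n=ts$ and $L\le Ct(1+s)$, so $\beta/t\le s+\log(1+s)+C$. Lemma 2 now yields

$$
\mathcal E\ge c\delta\ge c(1+s)^{-3}e^{-s},
$$

which completes the proof of Theorem 3.1. ∎

### A.5 Proof of Theorem 3.2

In this proof, the tie-breaking mark is regarded as part of the class. Let $v_0=4\ell_0/k$, and define the set of population hubs by

$$
\mathcal H=\big\{y:\ \mathbb P(y\succ_{X_1}Y_1,\ V_1\le v_0)>3H/k\big\}.
$$

Let $\eta=\pi(\mathcal H)$, and let $E_0$ be the event that no sampled class lies in $\mathcal H$.

*Step 1: A sampled hub is detected.* By Chernoff bounds for binomial variables and a union bound, the following two statements hold with probability at least $1-2ke^{-c\ell_0}$:

- Every $i$ with $V_i\le v_0$ has $R_i\le8\ell_0$.
- For every $j$ with $Y_j\in\mathcal H$, more than $H$ indices $i\ne j$ satisfy $V_i\le v_0$ and $Y_j\succ_{X_i}Y_i$.

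Indeed, the first count has conditional mean at most $4\ell_0$, and the second has conditional mean at least $2H\ge2\ell_0$. When both statements hold, $D\le H$ implies $E_0$.

If $\eta>\ell_0/k$, then $\mathbb P(E_0)\le e^{-\ell_0}$, and the first claim follows for large $k$. Assume therefore that $\eta\le\ell_0/k\le1/4$.

*Step 2: Removing hubs barely lowers accuracy.* Conditional on $E_0$, the classes are i.i.d. from $\pi'=\pi(\cdot\mid\mathcal H^c)$. Use primes for quantities computed under $\pi'$. Pointwise,

$$
V-\eta\le V'\le V/(1-\eta).
$$

By (A.1), $(1-V')^{K-1}\ge(1-V)^{K-1}-\eta-2/k$. The law of $(X_1,Y_1)$ changes by $\eta$ in total variation. Hence

$$
A_K\le A_K'+2\eta+2/k\le A'_K+4\ell_0/k. \tag{A.10}
$$

*Step 3: The estimator is accurate under $\pi'$.* If $V_i>v_0$, then $V_i'>3\ell_0/k$, so the event $R_i\le\ell_0$ has conditional probability at most $e^{-c\ell_0}$. Given $Y_1\notin\mathcal H$, the number of $i\ne1$ with $V_i\le v_0$ and $Y_1\succ_{X_i}Y_i$ is binomial with mean at most $3H/(1-\eta)\le4H$. Therefore

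$$
\mathbb P'\{N_1(\ell_0)>8H\}\le(k+1)e^{-c\ell_0}.
$$

For $\ell\le\ell_0$ and large $k$, (A.2) then gives

$$
\mathbb E'N_1(\ell)^2\le8H\ell+k^2(k+1)e^{-c\ell_0}\le9H\ell .
$$

The terms with $\ell>\ell_0$ contribute at most $ke^{-\ell_0/\beta}\le1$ to (A.6), because $\beta\le\log k$. By Minkowski's inequality,

$$
(\mathbb E'G^2)^{1/2}\le6\beta\sqrt H+1\le10\beta\sqrt H .
$$

Proposition 3.1 and Markov's inequality for the squared error yield

$$
\mathbb P\{A_K'>\widehat A_K+\varepsilon(\beta,H)/\sqrt\alpha\mid E_0\}\le\alpha .
$$

Combining this with Step 1 and (A.10) proves the first claim, since $2ke^{-c\ell_0}\le1/k$ for large $k$.

*Step 4: The check passes in the structured models.* Apply Lemma 1 with $\ell=8\ell_0$ and $r=\ell_0$. If $N_1(\ell)>28h\ell_0$, then $(N_1(\ell))_r\ge(27h\ell_0)^r$. Markov's inequality and a union bound give

$$
\mathbb P(D>28h\ell_0)\le k\,\frac{(9h\ell_0)^{\ell_0}}{(27h\ell_0)^{\ell_0}}=k\,3^{-\ell_0}\le\frac1k
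$$

for large $k$. ∎
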